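\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\title{Sharp Area and Volume Thresholds for Encircling a Convoy\\ with Slowly Moving Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guidance along an elliptical orbit around a convoy has been analysed by assuming that the ellipse moves at most a constant times faster than the targets. We determine what this assumption costs. The convoy is any compact convex set that has nonempty interior at all times and obeys a known speed bound. The constant may not depend on its size or shape. In the plane, such an ellipse can be kept within a factor $\rho$ of the least enclosing area if $\rho>8/\sqrt{37}\approx1.315$, and in general cannot if $\rho<8/\sqrt{37}$. In $\R^n$, the threshold for the volume of the ellipsoid divided by that of the convoy is exactly $2^{-n}n!\,n^{n/2}$ times the volume of the unit ball. Relative to the smallest enclosing ellipsoid, the threshold lies between $(\sqrt n/2)^n$ and $(\sqrt n)^n$. For the dilation factor in John's theorem it is exactly $2^n-1$. Each threshold is approached by a causal rule with memory, and none is lowered by knowing the whole future motion.
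\end{abstract}

\section{Introduction}

We study how to choose the orbit on which an aerial agent circles a group of moving targets. The orbit should enclose the targets and be small. It should also move slowly, so that the agent can stay on it. Borkar, Borkar and Sinha \cite{BBS} fit a rectangle to the targets by regression and take the ellipse of least area around it. They analyse their vector field law under the assumption that the parameters of this ellipse change at a rate of the order of the target speed. The assumption is not automatic, since a tiny displacement of the targets can change a fitted ellipse by an amount comparable to the length of the convoy. We ask whether some rule satisfies it for every convoy, and how small the ellipse can then be.

The answer in the plane is that the area must be allowed to exceed the minimum by the factor $8/\sqrt{37}$, and that any larger factor suffices. The obstruction already appears for six vehicles in single file on a nearly straight road. We obtain this from a reduction that is valid in every dimension, for convoys with nonempty interior. As far as volume is concerned, moving an enclosing ellipsoid slowly is equivalent to choosing it for a fixed body whose coordinates are disclosed one at a time. The same method gives the exact counterparts, for moving bodies, of John's theorem \cite{John} and of Barthe's theorem on the outer volume ratio \cite{Barthe}.

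Earlier work falls into three groups. The guidance literature has vector field laws for circular and elliptical stand-off orbits \cite{FLM,Frew,Oh} and laws for tight circumnavigation of several targets \cite{Matveev}. Its main concern is the motion of the agent.

The speed of a fitted shape has been studied in kinetic computational geometry. The centre of the smallest enclosing disc can move arbitrarily fast \cite{BBKS}, and the Steiner point is a substitute of bounded speed \cite{DK}. Closest to our question is the work of Meulemans, Verbeek and Wulms \cite{MVW} on planar bounding boxes. They show that mere continuity costs exactly a factor $5/4$ in area. They also obtain a constant factor with bounded rotation speed when the diameter is bounded below. We borrow their idea of a frame that chases an optimal direction. We also interpolate between solutions computed at sampling times, as is done for segments in \cite{vB}. These works do not determine the best size compatible with bounded speed for ellipses.

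Finally, ellipsoidal approximation has been studied when points arrive in a stream \cite{MMO}. There the restriction is on storage, not on speed. Our proof of the bound $2^n-1$ begins with a contact point identity of the type introduced by Ader and John and developed in \cite{GK}.

Section \ref{sec:problem} states the results and solves the fixed-body problems. Section \ref{sec:worst} builds the worst-case convoys, and Section \ref{sec:rule} builds the causal rules. Section \ref{sec:guidance} applies the guidance law of \cite{BBS} to the resulting orbits. Two technical lemmas are proved in the Appendix.

\section{Convoy Encirclement using Slowly Moving Ellipsoids}
\label{sec:problem}

A \emph{body} is a compact convex set with nonempty interior. We write $|K|$ for its volume, $\cL(K)$ for the enclosing ellipsoid of least volume, $B$ for the unit ball and $d_H$ for the Hausdorff distance. A \emph{convoy of speed $v>0$} is a family of bodies $K(t)\subset\R^n$, $t\ge0$, such that
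\[
d_H(K(t),K(t'))\le v|t-t'|.
\]
An example is the convex hull of any number of targets of speed at most $v$, enlarged by any positive stand-off distance. An \emph{encirclement with speed factor $L$} is a family of ellipsoids $E(t)\supset K(t)$ such that
\[
d_H(E(t),E(t'))\le Lv|t-t'|.
\]
For an ellipsoid $E\supset K$ with centre $c$ we consider three costs:
\[
J_1=\frac{|E|}{|\cL(K)|},\qquad J_2=\frac{|E|}{|K|},\qquad
J_3=\inf\Big\{D\ge1:\ c+\frac{E-c}{D}\subset K\Big\}.
\]
All three are unchanged when an invertible affine map is applied to both $K$ and $E$.

Fix $n$ and a cost. A number $\rho$ is \emph{feasible with preview} if there is an $L$ such that every convoy has an encirclement with speed factor $L$ and cost at most $\rho$ at all times. It is \emph{causally feasible} if, in addition, $E(t)$ can be determined from $v$ and the convoy on $[0,t]$.

\begin{theorem}\label{thm:preview}
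Let $n\ge2$. For each of the three costs, the numbers feasible with preview and the causally feasible numbers have the same infimum, called the \emph{threshold}. For $0<\epsilon\le1$, a causal rule keeps the cost at most $\epsilon$ above the threshold with speed factor at most $C_n\epsilon^{1-n}$, where $C_n$ depends only on $n$.
\end{theorem}

\begin{theorem}\label{thm:volume}
\begin{enumerate}
\item[(a)] In the plane, the threshold of $J_1$ is $8/\sqrt{37}$.
\item[(b)] In $\R^n$, the threshold of $J_2$ is $2^{-n}n!\,n^{n/2}|B|$.
\item[(c)] In $\R^n$, the threshold of $J_1$ lies between $2^{-n}(n+1)^{(n+1)/2}$ and $n^{n/2}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:john}
In $\R^n$, the threshold of $J_3$ is $2^n-1$.
\end{theorem}

Without the speed restriction, the best guarantees for $J_1$, $J_2$ and $J_3$ are respectively $1$, $(n+1)^{-(n+1)/2}n!\,n^{n/2}|B|$ \cite{Barthe} and $n$ \cite{John}. In the plane, slow motion thus raises the three constants from $1$, $4\pi/(3\sqrt3)$, $2$ to $8/\sqrt{37}$, $\pi$, $3$. We do not decide whether the thresholds themselves are feasible.

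\begin{remark}
Each regression update in \cite{BBS} is a step of the power iteration for the scatter matrix of the targets. In the limit of a fast loop, the rectangle is aligned with the principal axis. That limiting rule has no finite speed factor. Take targets at $(\pm R,0)$ and $(0,\pm R)$, with $R$ large. An arbitrarily small stretch along a coordinate axis gives an orbit close to the circle of radius $\sqrt2R$. The same stretch along a diagonal gives an orbit close to the circle of radius $R$.
\end{remark}

We now describe the fixed-body problem. Let $\pi_k$ be the projection onto the first $k$ coordinates. Call an affine map $G=(g_1,\dots,g_n)$ \emph{triangular} if each $g_k$ involves only $x_1,\dots,x_k$ and has a positive coefficient $\gamma_k$ of $x_k$. By Cholesky factorisation, every ellipsoid is $E=G^{-1}B$ for a unique triangular $G$, and
\[
\pi_kE=\{g_1^2+\dots+g_k^2\le1\},\qquad |E|=\frac{|B|}{\gamma_1\cdots\gamma_n}.
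\]
A \emph{sequential rule} on a class of bodies assigns to each member $K$ an ellipsoid $E_K=G_K^{-1}B\supset K$ so that, for every $k$, $\pi_kE_K$ depends only on $\pi_kK$. Equivalently, $g_k$ depends only on $\pi_kK$. The cost of the rule is the supremum of its costs over the class.

\begin{prop}\label{prop:upper}
On the class of all bodies in $\R^n$ there is a sequential rule with $J_1\le n^{n/2}$ and $J_2\le2^{-n}n!\,n^{n/2}|B|$. For $n=2$ there is one with $J_1\le8/\sqrt{37}$.
\end{prop}

\begin{proof}
Let $2d_k$ be the length of the longest chord of $P=\pi_kK$ parallel to $e_k$. Then $2d_ke_k$ lies on the boundary of $P-P$. A supporting linear functional at this point, scaled so that the coefficient of $x_k$ is $1$, maps $P$ onto an interval of length $2d_k$. Subtract the midpoint of that interval to get an affine $f_k$ with $|f_k|\le d_k$ on $P$. Put $g_k=f_k/(\sqrt n\,d_k)$. This is a sequential rule, and $|E_K|=n^{n/2}|B|\prod d_k$.

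Every ellipsoid containing $K$ has $\gamma_k\le1/d_k$, so $|\cL(K)|\ge|B|\prod d_k$. The chord length is a nonnegative concave function on $\pi_{k-1}K$ with maximum $2d_k$. Comparison with a cone gives $|\pi_kK|\ge(2d_k/k)|\pi_{k-1}K|$, and hence $|K|\ge2^n\prod d_k/n!$. (This is the classical estimate for circumscribed boxes; cf.\ \cite{Macbeath}.) The first two bounds follow.

For $n=2$, rescale and translate the first coordinate $x$ so that $\pi_1K=[-1,1]$. Write $\cL(K)$ in triangular form as $(x-c)^2/r^2+f^2\le1$. Then $r\ge1+|c|$. Set
\[
g_1=\frac{\sqrt{37}}8\,x,\qquad g_2=\frac fr .
\]
The area ratio is $8/\sqrt{37}$. On $K$ we have
\[
g_1^2+g_2^2\le\frac{37}{64}x^2+\frac{r^2-(x-c)^2}{r^4}\le1
\]
by Lemma \ref{lem:ineq} of the Appendix.
\end{proof}

The first rule circumscribes an ellipsoid about a parallelepiped, much as \cite{BBS} does with a rectangle. The next result shows that it is optimal for $J_2$.

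\begin{prop}\label{prop:lower}
There is a finite class of simplices in $\R^n$ on which every sequential rule has costs
\[
J_1\ge2^{-n}(n+1)^{(n+1)/2},\qquad J_2\ge2^{-n}n!\,n^{n/2}|B|,\qquad J_3\ge2^n-1.
\]
On the three planar polygons $Q_\xi=\operatorname{conv}\{(\pm1,0),(\xi,\pm1)\}$, $\xi\in\{-1,0,1\}$, every sequential rule has cost $J_1\ge8/\sqrt{37}$.
\end{prop}

\begin{proof}
For $\omega\in\{-1,1\}^n$, let $K_\omega$ have the vertices $\omega$ and
\[
v_k=(\omega_1,\dots,\omega_{k-1},-\omega_k,0,\dots,0),\qquad 1\le k\le n.
\]
The vectors $\omega-v_k$ form a triangular matrix, so $|K_\omega|=2^n/n!$. The projection $\pi_kK_\omega$ depends only on $\omega_1,\dots,\omega_{k-1}$. The same therefore holds for $g_k$ and for the coordinate $c_k$ of the centre.

\emph{Volume.} Changing the sign of $\omega_k$ changes $g_k(\omega)$ by $2\gamma_k$. Choose the signs in succession so that $|g_k(\omega)|\ge\gamma_k$. Since $\omega$ lies in the ellipsoid, $\sum\gamma_k^2\le1$. Hence $|E_{K_\omega}|\ge n^{n/2}|B|$, which gives the bound on $J_2$. A regular simplex inscribed in $B$ has volume $(n+1)^{(n+1)/2}/(n!\,n^{n/2})$. So $|\cL(K_\omega)|\le2^nn^{n/2}(n+1)^{-(n+1)/2}|B|$, which gives the bound on $J_1$.

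\emph{Dilation.} Now choose the signs in succession so that $\omega_kc_k\le0$. The functional $f(x)=\sum2^{k-1}\omega_kx_k$ satisfies $f(v_k)=-1$, $f(\omega)=2^n-1$ and $f(c)\le0$. If $J_3\le D$, then $c-(\omega-c)/D\in K_\omega$. Applying $f$ gives $(2^n-1-f(c))/D\le1+f(c)$, so $D\ge2^n-1$.

\emph{The plane.} The three polygons receive the same $g_1=\gamma_1(x-m)$. Let $\rho$ be the cost and put $t=\gamma_1^2$. The ellipse of $Q_\xi$ contains $(\xi,\pm1)$, so its coefficient $\gamma_2$ satisfies $\gamma_2^2\le1-t(\xi-m)^2$. Since $|\cL(Q_0)|\le\pi$, the case $\xi=0$ gives $\rho^{-2}\le t$. One of $\xi=\pm1$ has $|\xi-m|\ge1$, and $|\cL(Q_{\pm1})|\le8\pi/(3\sqrt3)$. Therefore
\[
\rho^{-2}\le\min\Big\{t,\ \frac{64}{27}\,t(1-t)\Big\}\le\frac{37}{64}. \qedhere
\]
\end{proof}

\section{Worst-Case Convoys}
\label{sec:worst}

A thin convoy can change its affine shape completely while its targets barely move. In that short time a slow ellipsoid cannot adjust its long directions. We use this to extract a sequential rule.

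\begin{prop}\label{prop:necessary}
For each of the three costs, if $\rho$ is feasible with preview, then there is a sequential rule of cost at most $\rho$ on the class of all bodies.
\end{prop}

\begin{proof}
For a fixed $K$, the enclosing ellipsoids of cost at most $\rho$ form a compact set. Indeed, they contain a fixed ball, they have bounded volume, and the cost condition is closed. The conditions $\pi_kE_K=\pi_kE_{K'}$ are also closed. By Tychonoff's theorem it suffices to treat a finite class $K_1,\dots,K_m$.

Order the class so that, for every $k$, bodies with the same image under $\pi_k$ are consecutive. Let $k_i\ge0$ be the largest $k$ with $\pi_kK_i=\pi_kK_{i+1}$. Every point of every $K_i$ belongs to a sequence $x^1,\dots,x^m$ with
\[
x^j\in K_j,\qquad \pi_{k_j}x^j=\pi_{k_j}x^{j+1}.
\]
Choose one such sequence for each extreme point of each $K_i$, and assign two targets to it.

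Let $C$ be the diameter of $\bigcup K_i$ and let $\Delta=\operatorname{diag}(1,\delta,\dots,\delta^{n-1})$, where $0<\delta<1$. During stage $i$, the first target of every pair moves straight from $\Delta x^i$ to $\Delta x^{i+1}$ in time $C\delta^{k_i}$. The second targets then do the same. All targets rest after the last stage. Their speeds are at most $1$, and throughout stage $i$ their closed convex hull contains $\Delta K_i$ or $\Delta K_{i+1}$. We obtain a convoy of speed $1$ that equals $\Delta K_i$ at a time $t_i$.

Take an encirclement with speed factor $L$ and cost at most $\rho$, and put $E_i^\delta=\Delta^{-1}E(t_i)$. This ellipsoid encloses $K_i$ at cost at most $\rho$. If $\pi_kK_i=\pi_kK_j$, then $|t_i-t_j|\le2Cm\delta^k$. Hence
\[
d_H(\pi_kE_i^\delta,\pi_kE_j^\delta)\le\delta^{1-k}\cdot2CmL\delta^k=2CmL\delta.
\]
A subsequential limit as $\delta\to0$ is the required rule.
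\end{proof}

For a finite class of polytopes this construction uses finitely many targets. So the lower bounds of Proposition \ref{prop:lower} apply even to convoys whose number of targets depends only on $n$.

\begin{remark}
The planar lower bound $8/\sqrt{37}$ holds for vehicles that trail one another on a common road, as in \cite{BBS}. Let $0<\tau<1/5$. On the road $y=\delta f(x)$, place three pairs of targets with abscissae $\xi+t$ and $\xi+3\tau+t$, where $\xi\in\{-1,0,1\}$. The eighteen abscissae occupied at times $0,\tau,2\tau$ are distinct. We can therefore choose a smooth, compactly supported $f$ so that, at time $(\xi+1)\tau$, the two targets of pair $\xi$ have $f=1$ and $f=-1$ and the others have $f=0$. Take $\delta\le1$ so small that the slope and curvature of the road are at most $\tau$, and add a stand-off distance $\delta\tau$. After $y$ is divided by $\delta$, the three bodies tend to $Q_{-1},Q_0,Q_1$ as $\tau\to0$. The projections of their ellipses on the $x$ axis differ by $O(L\tau)$. A subsequential limit is again a sequential rule, and Proposition \ref{prop:lower} applies.
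\end{remark}

\section{Encirclement Strategy}
\label{sec:rule}

The causal rule is recursive. It turns the last axis of a frame towards the thinnest direction of the convoy, encircles the projection along that axis, and then supplies the missing coordinate.

For a body $K$, the function $W(u)=\max_{x,x'\in K}\langle u,x-x'\rangle$ is a norm, and $w=\min_{|u|=1}W(u)$ is the \emph{width} of $K$. For a convoy we write $W_t$ and $w(t)$. If the speed is $v$, then $w(t)$ is $2v$-Lipschitz, and so is $W_t(u)$ for each unit $u$.

\begin{lemma}\label{lem:frame}
Let $K(t)\subset\R^k$ be a convoy of speed $v$ with $0\in K(t)$. There is a causal, piecewise smooth, continuous family of orthogonal matrices $O(t)$, with $\dot O=\Omega O$, such that
\[
W_t(O(t)e_k)\le10\,w(t),\qquad |\Omega(t)x|\le110\,v\quad\text{for all }x\in K(t).
\]
In particular $O(t)^TK(t)$ is a convoy of speed $111v$.
\end{lemma}

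\begin{proof}
Put $t_0=0$, $w_i=w(t_i)$ and $t_{i+1}=t_i+w_i/(4v)$. Since $w$ is continuous and positive, $t_i\to\infty$. On $[t_i,t_{i+1}]$, the width in any unit direction changes by at most $w_i/2$. Choose a unit $u_i$ with $W_{t_i}(u_i)=w_i$ and $\langle u_{i-1},u_i\rangle\ge0$, where $u_{-1}=u_0$. Then $W_{t_i}(u_{i-1})\le3w_i$, because $w_{i-1}\le 2w_i$. On $[t_i,t_{i+1}]$ we thus have $W_t(u_{i-1})\le\frac72w_i$ and $W_t(u_i)\le\frac32w_i$.

On this interval let $q$ run linearly from $u_{i-1}$ to $u_i$, and set $u=q/|q|$. We have
\[
|q|\ge1/\sqrt2,\qquad|\dot q|\le4\sqrt2\,v/w_i,\qquad W_t(\dot q)\le20v.
\]
Since $\dot u=(\dot q-\langle\dot q,u\rangle u)/|q|$, it follows that
\[
W_t(u)\le5w_i\le10w(t),\qquad|\dot u|\le8v/w_i,\qquad W_t(\dot u)\le70v.
\]
Let $\Omega=\dot uu^T-u\dot u^T$ and choose $O(0)$ with $O(0)e_k=u_0$. Then $O(t)e_k=u(t)$. As $0\in K(t)$, every $x\in K(t)$ satisfies $|\Omega x|\le|\dot u|W_t(u)+W_t(\dot u)\le110v$. The last assertion follows from $\frac{d}{dt}O^Tx=-O^T\Omega x$.
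\end{proof}

For an affine map $Tz=c+Az$, write $\|T\|=|c|+\|A\|$. Call a class $\cS$ of bodies in $\R^k$ \emph{trackable with factor $L\ge1$} if a causal rule assigns to every convoy of speed $v$ invertible affine maps $T(t)$ with
\begin{equation}\label{eq:track}
T(t)^{-1}K(t)\in\cS,\qquad\|T(t)-T(t')\|\le Lv|t-t'|.
\end{equation}
For $k=1$, any nonempty class is trackable: map one of its intervals onto $K(t)$, preserving order. If $\cS$ is trackable, so is every dilate $s\cS$.

A \emph{vertical map} of $\R^{k-1}\times\R$ has the form $(x,y)\mapsto(x,\ell(x)+\beta y)$, with $\ell$ affine and $\beta>0$. These maps form a group. Inversion sends segments of vertical maps to segments. Indeed, if $(\ell,\beta)=\sum\lambda_i(\ell_i,\beta_i)$ is a convex combination, then
\begin{equation}\label{eq:inverse}
\frac{y-\ell}{\beta}=\sum_i\frac{\lambda_i\beta_i}{\beta}\,\frac{y-\ell_i}{\beta_i}.
\end{equation}

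\begin{prop}\label{prop:lift}
Let $\cS^-$ be a class in $\R^{k-1}$ that is trackable with factor $L$. Let $\cS\subset\cS^+$ be classes in $\R^k$. Suppose that, for some $\Lambda\ge1\ge\eta>0$:
\begin{enumerate}
\item[(H1)] members of $\cS^+$ lie in $\Lambda B$ and have width at least $1/\Lambda$;
\item[(H2)] every body within distance $\eta$ of a member of $\cS$ belongs to $\cS^+$;
\item[(H3)] every body $P$ with $\pi_{k-1}P\in\cS^-$ has a vertical image in $\cS$;
\item[(H4)] for every body $P$, the vertical maps $U$ with $UP\in\cS^+$ form a convex set.
\end{enumerate}
Then $\cS^+$ is trackable with factor $Ck\Lambda^4L/\eta$, where $C$ is an absolute constant.
\end{prop}

\begin{proof}
The Steiner point $k\int h_K(u)u\,du$ belongs to $K$ \cite{Schneider}. Here $h_K$ is the support function and $du$ is the uniform probability measure on the sphere. The formula shows that this point is $k$-Lipschitz in $K$. After subtracting it and replacing $v$ by $(k+1)v$, we may assume $0\in K(t)$. Apply Lemma \ref{lem:frame}, and put $\tilde K=O^TK$ and $v_1=111v$. Let $T^-(t)$ track the convoy $\pi_{k-1}\tilde K(t)$ in $\cS^-$.

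For an affine function $\theta(x,y)$ with a positive coefficient of $y$, set
\[
T_{t,\theta}(x,y)=(T^-(t)x,\ \theta(x,y)).
\]
Put $\kappa=\eta/(24\Lambda^2L)$. Define sampling times by $\tau_0=0$ and $\tau_{i+1}=\tau_i+\kappa w_i/v_1$, where now $w_i=w(\tau_i)$. Then $\tau_i\to\infty$, and consecutive $w_i$ differ by a factor less than $2$. By (H3), at time $\tau_i$ we can choose $\theta_i$ so that
\[
P_i=T_{\tau_i,\theta_i}^{-1}\tilde K(\tau_i)\in\cS.
\]

\emph{Size of $\theta_i$.} Let $A$ be the linear part of $T_{\tau_i,\theta_i}$. By (H1), the width function of $\tilde K(\tau_i)$ satisfies
\begin{equation}\label{eq:width}
\Lambda^{-1}|A^Tu|\le W(u)\le2\Lambda|A^Tu|.
\end{equation}
Thus $\|A^{-1}\|\le2\Lambda/w_i$, and the gradient $A^Te_k$ of $\theta_i$ has length at most $10\Lambda w_i$. Also $\theta_i$ vanishes somewhere in $P_i\subset\Lambda B$, because $0\in\tilde K(\tau_i)$. Hence $\|\theta_i\|\le20\Lambda^2w_i$.

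\emph{Validity of $\theta_i$ for two intervals.} On $[\tau_i,\tau_{i+2}]$, both $\tilde K(t)$ and $T_{t,\theta_i}$ move by at most $\sigma=3\kappa Lw_i=\eta w_i/(8\Lambda^2)$. The linear part of $T_{t,\theta_i}^{-1}$ therefore has norm at most $4\Lambda/w_i$, and
\[
d_H\big(T_{t,\theta_i}^{-1}\tilde K(t),P_i\big)
\le\frac{4\Lambda}{w_i}\,d_H\big(\tilde K(t),T_{t,\theta_i}P_i\big)
\le\frac{4\Lambda}{w_i}(1+\Lambda)\sigma\le\eta.
\]
By (H2), $T_{t,\theta_i}^{-1}\tilde K(t)\in\cS^+$ throughout $[\tau_i,\tau_{i+2}]$.

\emph{Interpolation.} On $[\tau_i,\tau_{i+1}]$, let $\theta(t)$ run linearly from $\theta_{i-1}$ to $\theta_i$, where $\theta_{-1}=\theta_0$. This is causal. Put $\tilde T(t)=T_{t,\theta(t)}$. By (H4) and \eqref{eq:inverse}, $\tilde T^{-1}\tilde K\in\cS^+$ at all times. The speed of $\tilde T$ is at most $(L+60\Lambda^2/\kappa)v_1$.

\emph{Return to the fixed frame.} Let $T=O\tilde T$, so that $T^{-1}K\in\cS^+$ and $\dot T=\Omega T+O\dot{\tilde T}$. The body $P=T^{-1}K$ contains the point $z_0=T^{-1}0$. By (H1), $B-z_0\subset2\Lambda B\subset2\Lambda^2(P-P)$. Applying the linear part of $T$ gives $TB\subset2\Lambda^2(K-K)$. Lemma \ref{lem:frame} now yields $\|\Omega T\|\le880\Lambda^2v$, which completes the speed bound.
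\end{proof}

\begin{prop}\label{prop:sufficient}
Suppose that there is a sequential rule on all bodies in $\R^n$ with cost $J_1\le\rho$, or with cost $J_2\le\rho$. Then, for the same cost and $0<\epsilon\le1$, the number $\rho+\epsilon$ is causally feasible with speed factor $O(\epsilon^{1-n})$. The implied constant depends only on $n$ and an upper bound for $\rho$.
\end{prop}

\begin{proof}
Write the cost as $|E|/F(K)$. The functional $F$ is monotone, is multiplied by $|\det T|$ under an affine map $T$, and is at most $|\cL(K)|$. Say that a body $K\subset\R^n$ lies \emph{over} $P\subset\R^k$ if $\pi_kK=P$.

Let $\cW_k(\rho)$ consist of the bodies $P\subset\R^k$ such that the bodies over $P$ have a sequential rule of cost at most $\rho$ with $g_j=x_j$ for $j\le k$. A change of coordinates shows that, for a triangular map $U$ of $\R^k$:
\begin{quote}
$(*)$ $UP\in\cW_k(\rho)$ if and only if the bodies over $P$ have a sequential rule of cost at most $\rho$ with $(g_1,\dots,g_k)=U$.
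\end{quote}
In particular $\cW_1(\rho)$ is nonempty, and hence trackable. For $0<\sigma\le1/2$, put $s=1+4\sigma$ and $\rho'=\rho s^n(1-\sigma)^{-n}$. We check the hypotheses of Proposition \ref{prop:lift} for
\[
\cS^-=\cW_{k-1}(\rho),\qquad\cS=\cW_k(\rho),\qquad\cS^+=s\,\cW_k(\rho').
\]

(H1). Let $P\in\cW_k(\rho')$ and let $K$ lie over $P$. Then $\hat K=G_KK$ lies in $B$, projects onto $P$, and has $|\cL(\hat K)|\ge|B|/\rho'$. If $\hat K$ has width $w$, it lies in a box with half-sides $1,\dots,1,w/2$, so $|\cL(\hat K)|\le n^{n/2}|B|w/2$. Thus $P\subset B$, and $P$ has width at least $2n^{-n/2}/\rho'$. By John's theorem $P$ also contains a ball of radius $r=n^{-1-n/2}/\rho'$.

(H2). Take $\eta=\sigma r$. Let $P\in\cS$ contain the ball of radius $r$ about $p$, and let $d_H(P,P')\le\eta$. Comparing support functions gives
\[
(1-\sigma)(P-p)\subset P'-p\subset(1+\sigma)(P-p).
\]
Let $H$ be the homothety of $\R^n$ with centre $\bar p=(p,0)$ and ratio $1/(1-\sigma)$. For $K'$ over $P'$, put
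\[
K=HK'\cap\pi_k^{-1}P.
\]
Then $K$ lies over $P$, each $\pi_jK$ is determined by $\pi_jK'$, and $F(K)\le(1-\sigma)^{-n}F(K')$. Choose $q\in K$ with $\pi_kq=p$ and put $\lambda=(1+\sigma)/(1-\sigma)$. For $z\in K'$, the point $q+(Hz-q)/\lambda$ belongs to $K$. Since $|G_K|\le1$ on $K$, this gives $|G_KHz|\le2\lambda-1=(1+3\sigma)/(1-\sigma)$. Consider
\[
G'=(1-\sigma)\,G_K\circ H+\sigma\bar p.
\]
It has the same linear part as $G_K$, its first $k$ components are $x_1,\dots,x_k$, and $|G'|\le s$ on $K'$. So $K'\mapsto G'/s$ is a sequential rule over $P'$ of cost at most $\rho'$. By $(*)$, $P'\in\cS^+$. Taking $P'=P$ also shows $\cS\subset\cS^+$.

(H3). Suppose $\pi_{k-1}P\in\cS^-$. The corresponding rule uses a single function $g_k$ for all bodies over $P$. Apply $(*)$ with $U=(x_1,\dots,x_{k-1},g_k)$.

(H4). Take two sequential rules over $P$ of cost at most $\rho'$, and form a fixed convex combination of their maps $G_K$. The result is sequential and still sends $K$ into $B$. By the weighted AM--GM inequality on the diagonal entries, its determinant is at least the smaller of the two determinants. So its cost is at most $\rho'$, and (H4) follows from $(*)$.

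Thus trackability of $\cW_{k-1}(\rho)$ implies that of $\cW_k(\rho')$, with the factor multiplied by $O(1/\sigma)$. Apply this $n-1$ times, taking $\sigma$ to be a small multiple of $\epsilon$. Then $\cW_n(\rho+\epsilon)$ is trackable with factor $O(\epsilon^{1-n})$. Its members are enclosed by $B$ at cost at most $\rho+\epsilon$. Hence $E(t)=T(t)B$ is the required encirclement.
\end{proof}

\begin{prop}\label{prop:john}
For $J_3$ and $0<\epsilon\le1$, the number $2^n-1+\epsilon$ is causally feasible with speed factor at most $C_n\epsilon^{1-n}$.
\end{prop}

\begin{proof}
Let $\cJ_k(D)$ be the class of bodies $P\subset\R^k$ with $D^{-1/2}B\subset P\subset D^{1/2}B$. The class $\cJ_1(1)$ is trackable. Put $\epsilon'=2^{-n}\epsilon$ and apply Proposition \ref{prop:lift} to
\[
\cS^-=\cJ_{k-1}(D),\qquad\cS=\cJ_k(2D+1),\qquad\cS^+=\cJ_k(2D+1+\epsilon').
\]
Conditions (H1) and (H2) are immediate, with $\eta$ proportional to $\epsilon$. Condition (H3) is Lemma \ref{lem:extend} of the Appendix. For (H4), the outer inclusion for $UP$ is a convex condition on $U$, and the inner inclusion is a convex condition on $U^{-1}$; now use \eqref{eq:inverse}. After $n-1$ steps, $\cJ_n(D)$ is trackable for some $D\le2^n-1+\epsilon$. Take $E(t)=T(t)(\sqrt D\,B)$.
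\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:preview}--\ref{thm:john}]
For $J_1$ and $J_2$, Propositions \ref{prop:necessary} and \ref{prop:sufficient} show that both infima equal the infimum of the costs of sequential rules, and they give the speed factor. Propositions \ref{prop:upper} and \ref{prop:lower} then give Theorem \ref{thm:volume}. For $J_3$, Propositions \ref{prop:lower} and \ref{prop:necessary} show that no number below $2^n-1$ is feasible with preview. Proposition \ref{prop:john} gives the matching causal rule.
\end{proof}

\begin{remark}
For the convex hull of finitely many targets in the plane, the area rule is easy to compute. Let $(x_j,y_j)$ be the targets in the rotating frame. Map the range of the $x_j$ affinely onto $[-\sqrt{37}/8,\sqrt{37}/8]$, and let $\xi_j$ be the images. At a sampling time one may take $\theta_i(\xi,y)=h+g\xi+\beta y$, where $(h,g,\beta)$ minimises $\beta$ subject to
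\[
|y_j-h-g\xi_j|\le\beta\sqrt{1-\xi_j^2}\quad\text{for all }j.
\]
This is a linear program in three variables.
\end{remark}

\section{Guidance Strategy}
\label{sec:guidance}

After rescaling, each of our rules supplies the orbit in the form $E(t)=T(t)B$ with $\|\dot T\|\le Lv$. This can replace the assumption of \cite{BBS} on the centre, axes and tilt of the ellipse.

Let $n=2$, let $z(t)$ be the position of the agent, and put $\gamma=|T^{-1}z|^2$. The law of \cite{BBS} takes the counter-clockwise tangent to the level curve of $\gamma$ and turns it through the angle $\psi_O=\arctan(k_\gamma(\gamma-1))$, where $k_\gamma>0$. As in the analysis there, we assume ideal heading control: the agent flies in this direction with constant speed $V_A$.

\begin{prop}\label{prop:guidance}
Let $0<\sigma<1$ and suppose that $V_A\sin(\arctan(k_\gamma\sigma))>\sqrt2\,Lv$. Under ideal heading control, $|\gamma(0)-1|\le\sigma$ implies $|\gamma(t)-1|\le\sigma$ for all $t\ge0$.
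\end{prop}

\begin{proof}
Let $A$ be the linear part of $T$ and put $\zeta=T^{-1}z$. For almost every $t$,
\[
\dot\gamma=2\big\langle A^{-T}\zeta,\ \dot z-\dot T\zeta\big\rangle.
\]
The vector $A^{-T}\zeta$ is an outward normal to the level curve. The component of $\dot z$ in its direction is $-V_A\sin\psi_O$. For $\gamma\le2$ we have $|\dot T\zeta|\le\sqrt2Lv$. So $|\gamma-1|$ decreases whenever $\sigma<|\gamma-1|<1$, and the agent cannot leave the band.
\end{proof}

The condition does not involve the number of targets, or the size and eccentricity of the orbit. If the orbit is first dilated about its centre by $(1-\sigma)^{-1/2}$, with $L$ increased by the same factor, the agent never enters the interior of the convoy.

\section{Conclusions}

An enclosing ellipse can be made to move at a speed proportional to that of the convoy, but not while staying arbitrarily close to the least area. For convoys with nonempty interior we have found the exact area threshold in the plane, and the exact thresholds for the volume ratio $J_2$ and the dilation factor $J_3$ in every dimension. Advance knowledge of the target motion does not lower any of them.

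Several questions remain. For $n\ge3$ we have determined the $n$th root of the threshold of $J_1$ only to within a factor $2$. Our speed factors are not optimised, and their best dependence on $\epsilon$ is open. Proposition \ref{prop:guidance} does not include a bound on the turn rate of the agent.

\section*{Appendix}

\begin{lemma}\label{lem:ineq}
If $|x|\le1$ and $r\ge1+|c|$, then $\dfrac{r^2-(x-c)^2}{r^4}\le1-\dfrac{37}{64}x^2$.
\end{lemma}

\begin{proof}
By symmetry let $x\ge0$. Put $q=1+x$ and $\phi(r)=q(2r-q)/r^4$. If $r\le q$, then $x-c\ge q-r\ge0$, so the left side is at most $\phi(r)$. If $r>q$, it is at most $q^{-2}=\phi(q)$. It suffices to bound $\phi$ on $[1,\infty)$.

The function $\phi$ increases up to $r=2q/3$ and then decreases. For $x\le1/2$ its maximum on $[1,\infty)$ is $\phi(1)=1-x^2$, which is small enough. For $x\ge1/2$ the maximum is $27/(16q^2)$. The function $\frac{27}{16(1+x)^2}+\frac{37}{64}x^2$ is convex, and it equals $229/256$ at $x=1/2$ and $1$ at $x=1$. So it is at most $1$ on $[1/2,1]$.
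\end{proof}

\begin{lemma}\label{lem:extend}
Let $D\ge1$ and $k\ge2$. Every body $P\subset\R^k$ with $\pi_{k-1}P\in\cJ_{k-1}(D)$ has a vertical image in $\cJ_k(2D+1)$.
\end{lemma}

\begin{proof}
Consider the vertical images $K$ of $P$ that contain $0$ in their interior. They exist because $0$ is interior to $\pi_{k-1}P$. Write $z=(x,y)$ for points of $K$, and $u=(a,b)$ for points of the polar body $K^\circ$, with $y,b\in\R$. The hypothesis gives
\begin{equation}\label{eq:hyp}
|x|^2\le D\ \text{ on }K,\qquad|a|^2\le D\ \text{ whenever }(a,0)\in K^\circ.
\end{equation}
Hence $K\in\cJ_k(\Phi(K))$, where
\[
\Phi(K)=\max\Big\{D+\max_Ky^2,\ \max_{K^\circ}|u|^2\Big\}.
\]
A bound on $\Phi$ bounds the coefficients of the vertical map and keeps $\beta$ away from $0$. So $\Phi$ attains its minimum $M$ at some $K$. Suppose that $M>2D+1$. Put $Y=\sqrt{M-D}$ and $\mu=M-2D$. Then
\[
\mu>1,\qquad M>3,\qquad Y^2>2,\qquad2Y^2>M.
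\]
Call $z\in K$ \emph{active} if $|y|=Y$, and $u\in K^\circ$ \emph{active} if $|u|^2=M$. By \eqref{eq:hyp}, an active $u$ has $b\ne0$.

\emph{Step 1: first order conditions.} Perturb $K$ by the vertical map $y\mapsto y+t(h+\langle g,z\rangle)$, where $h\in\R$ and $g\in\R^k$. Points of the polar move by $u\mapsto u-tb(g+hu)+O(t^2)$. At active points, the derivatives of $y^2$ and $|u|^2$ are
\[
2y(h+\langle g,z\rangle)\qquad\text{and}\qquad-2b(Mh+\langle g,u\rangle).
\]
By minimality, no $(h,g)$ makes all of them negative. The active sets are compact. So separation and Carath\'eodory's theorem give finitely supported weights $\nu,\alpha\ge0$ on them, not both zero, with
\begin{equation}\label{eq:kkt}
\sum\nu y=M\sum\alpha b,\qquad\sum\nu yz=\sum\alpha bu.
\end{equation}
The last coordinate reads $Y^2\sum\nu=\sum\alpha b^2$, so both weights are nonzero. Normalise them by $Y\sum\nu=1$, and define
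\[
p_\pm=Y\sum_{\pm y>0}\nu,\qquad m_\pm=\sum_{\pm b>0}\alpha|b|,\qquad s_\pm=\frac1Y\sum_{\pm b>0}\alpha b^2.
\]
Then $p_++p_-=s_++s_-=1$. Put $d=p_+-p_-$. Reflecting the last coordinate if necessary, we may assume $d\ge0$. From \eqref{eq:kkt} and $|b|\le\sqrt M\le\sqrt2\,Y$ we get
\begin{equation}\label{eq:m}
m_+-m_-=d/M,\qquad m_-\ge s_-/\sqrt2.
\end{equation}

\emph{Step 2: inner products.} We always have $\langle z,u\rangle\le1$. For active $z,z'$ with $y>0>y'$, \eqref{eq:hyp} gives $\langle z,z'\rangle\le D-Y^2=-\mu$. For active $u,u'$ with $b>0>b'$, the point $(|b'|u+bu')/(b+|b'|)$ lies in $K^\circ$ and has last coordinate $0$. Its squared length is therefore at most $D$. Expanding this inequality gives
\[
b|b'|\langle u,u'\rangle\le-\mu\,b|b'|-\frac{Y^2}2(b-|b'|)^2.
\]
By \eqref{eq:kkt}, the following two expressions define the same vector:
\[
V=\sum_{y>0}\nu Yz+\sum_{b<0}\alpha|b|u=\sum_{y<0}\nu Yz+\sum_{b>0}\alpha bu.
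\]
Its last coordinate is $Y\delta$, where $\delta=p_+-s_-$. Put $\Gamma=\sum_{b>0>b'}\alpha\alpha'(b-|b'|)^2$. The inner product of the two expressions gives
\[
Y^2\delta^2\le|V|^2\le p_+m_++p_-m_--\mu(p_+p_-+m_+m_-)-\frac{Y^2}2\Gamma.
\]
Let $\Sigma=d+d/M$. This is the sum of $m_+-p_-$ and $p_+-m_-$. Rearranging, and dropping the nonnegative term $(\mu-1)m_+m_-$, we obtain
\begin{equation}\label{eq:main}
Y^2\Big(\delta^2+\frac\Gamma2\Big)+(\mu-1)p_+p_-\le(m_+-p_-)(p_+-m_-)\le\frac{\Sigma^2}4.
\end{equation}

\emph{Step 3: $\delta^2+\Gamma/2\ge\Sigma^2/8$.} Put $e=s_--s_+$, so that $\delta=(d-e)/2$.

\emph{Case 1: $e\le0$.} Since $M>3$, we have $\delta\ge d/2\ge3\Sigma/8$. Thus $\delta^2\ge\Sigma^2/8$.

\emph{Case 2: $e>0$.} By \eqref{eq:m}, $m_+\ge m_->0$, so $s_->s_+>0$. The Cauchy--Schwarz inequality gives $\sum_{\pm b>0}\alpha\ge m_\pm^2/(Ys_\pm)$. Expanding the square in $\Gamma$, we get
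\[
\Gamma\ge\frac{s_+}{s_-}m_-^2+\frac{s_-}{s_+}m_+^2-2m_+m_-=\frac{(s_-m_+-s_+m_-)^2}{s_+s_-}.
\]
By \eqref{eq:m} again,
\[
s_-m_+-s_+m_-=s_-\frac dM+em_-\ge\frac{s_-}{\sqrt2}\Big(e+\frac dM\Big).
\]
So $\Gamma\ge\frac12(e+d/M)^2$, and
\[
\delta^2+\frac\Gamma2\ge\frac{(d-e)^2+(e+d/M)^2}4\ge\frac{\Sigma^2}8.
\]

In both cases \eqref{eq:main} yields $(Y^2-2)\Sigma^2/8+(\mu-1)p_+p_-\le0$. Both terms are nonnegative. The first is positive if $d>0$, and the second is positive if $d=0$. This contradiction shows that $M\le2D+1$.
\end{proof}

\end{document}
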